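# Optimal Query Complexity of Active Collaborative Permutation Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many pairwise comparisons are needed to rank $m$ items for each of $n$ users, when a score matrix of max-norm at most $A$ explains their answers with hinge loss $\nu$. Wang, Srebro and Evans showed that $O(A^2(n+m)/\epsilon^2)$ random comparisons give error $\nu+\epsilon$, and asked how much active learning can save. We show that it removes $\epsilon$ from both the guarantee and the cost. A polynomial-time margin sampling algorithm reaches error at most $\nu$ with $O(A^2(n+m))$ comparisons, even when the answers are not transitive. This is optimal up to a constant, whereas non-adaptive methods need $\Theta(A^2(n+m)/\nu)$ comparisons. For trace-norm at most $A\sqrt{nm}$, the active complexity is $A^2(n/\sqrt\nu+m/\nu)$ and the non-adaptive complexity is $1/\nu$ times larger, each up to one logarithmic factor.

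**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Collaborative Ranking; Margin Sampling; Max-Norm; Query Complexity

## 1. INTRODUCTION

A comparison survey asks people which of two items they prefer, with the aim of ranking all items for each person. When rankings are related, one person's answers help to predict another's, and a few questions per person may be enough. The designer of such a survey would like to know how few, and whether it pays to choose the questions adaptively.

Wang, Srebro and Evans [20] called this problem *collaborative permutation learning* (CPL), and modeled relatedness by a score matrix of small max-norm or trace-norm. Let $\nu$ be the least hinge loss among matrices of max-norm at most $A$. Their main theorem implies that $N$ random comparisons yield rankings with error
$$\nu+O\Big(A\sqrt{(n+m)/N}\Big).\tag{1}$$
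They also proposed asking preferentially about pairs with close estimated scores. This worked well in experiments, and they left open the gap between active and uniform sampling.

We show that a suitable form of margin sampling turns the additive term in (1) into a multiplicative one. For $m\ge44A$ and $N\ge CA^2(n+m)$, its error after $N$ comparisons is at most
$$\frac\nu2\Big(1+O\big(A\sqrt{(n+m)/N}\big)\Big).\tag{2}$$
The reason is specific to ranking. Scores with small loss have few nearly tied pairs. Because scores lie on a line, they then have few close pairs at every larger scale too. So the rate at which margin sampling asks questions falls in proportion to its current loss.

We also determine the cost of reaching error $\epsilon$ when $\nu\le\epsilon$. Table 1 gives the result, and Theorem 4 gives the parameter ranges.

**Table 1: Comparisons needed for error $\epsilon$. A tilde hides one factor $\ln(n+m)$.**

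| Constraint | Bound of [20] | Non-adaptive | Adaptive |
|---|---|---|---|
| max-norm $\le A$ | $O\big(\frac{A^2(n+m)}{\epsilon^2}\big)$ | $\Theta\big(\frac{A^2(n+m)}{\epsilon}\big)$ | $\Theta\big(A^2(n+m)\big)$ |
| trace-norm $\le A\sqrt{nm}$ | $\tilde O\big(\frac{A^2(n+m)}{\epsilon^2}\big)$ | $\tilde\Theta\big(A^2(\frac n{\epsilon^{3/2}}+\frac m{\epsilon^2})\big)$ | $\tilde\Theta\big(A^2(\frac n{\sqrt\epsilon}+\frac m\epsilon)\big)$ |

The bounds of [20] are for the weaker target $2\epsilon$, and our lower bounds hold for that target too. The gap asked about in [20] is therefore $1/\epsilon$. The table also shows that the two norms, whose earlier bounds differed by a logarithm, are polynomially far apart.

Section 4 proves the geometric facts we need, Sections 5 and 6 describe the algorithm, and Section 7 proves the upper and lower bounds.

**Notation** Throughout, $m\ge2$ and $A\ge1$, and $C$ denotes a sufficiently large absolute constant. We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $M\circ M'=\operatorname{tr}(M^TM')$. For a symmetric matrix $M$ of order $n+m$, its upper right $n\times m$ block is $\operatorname{blk}(M)$.

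## 2. RELATED WORK

*Collaborative ranking from random comparisons.* Besides [20], trace-norm estimators are analyzed by Lu and Negahban [12], Park et al. [14] and Negahban et al. [13], and entrywise guarantees are given by Li et al. [10]. These analyses use Bradley–Terry–Luce type models and non-adaptive samples. Park et al. show that an excess loss of order $A\sqrt{(n+m)/N}$ is unavoidable in the worst case. This is consistent with (2), which improves the order of the excess term when $\nu$ is small.

A passive $1/\epsilon$ rate for the max-norm is familiar from optimistic bounds [18, 7] and mistake bounds [11], so we claim little novelty for that one upper bound in Table 1. Sign-pattern counting [16] gives bounds in terms of rank alone. These do not cover norm balls, and they call for rank-constrained optimization.

*Active learning of one permutation.* Jamieson and Nowak [9] reduce the number of queries by using known item features. Ailon [1] and Ailon, Begleiter and Ezra [2] obtain relative error guarantees for arbitrary tournaments from $m\operatorname{polylog}m$ queries, and [1] also treats the hinge loss. The aim of relative error, and the idea of sampling nearby pairs more densely to achieve it, come from these papers. Applied user by user, they need at least $nm$ queries.

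*Selective sampling.* The closest algorithm to ours is the perceptron of Cesa-Bianchi, Gentile and Zaniboni [5], which queries a point of margin $z$ with probability $b/(b+|z|)$; see also Raj and Bach [15]. In [5] the number of queries depends on the margins that the learner happens to produce. We show that in ranking it is controlled by the learner's own loss. The inequality behind this is a variant of the "123 theorem" of Alon and Yuster [3]. We correct the sampling bias by importance weighting, as in [4].

*Online matrix prediction.* Our updates are known ones: matrix exponential weights [19, 8], and the log-determinant regularizer as used by Christiano [6] and Liu et al. [11]. We include short proofs of the regret bounds in the form we need.

## 3. BACKGROUND: NORM-CONSTRAINED CPL

A query is a triple $(i,a,b)$ with $i\in[n]$ and distinct $a,b\in[m]$. Its answer $Y\in\{-1,1\}$ equals $1$ if user $i$ prefers $a$. The law of $Y$ is an arbitrary function of the triple, and different queries are answered independently. We call the answers *fixed* if $Y$ is a deterministic function of the triple. Fixed answers include the true permutations analyzed in [20], as well as arbitrary persistent errors.

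Below, $(i,a,b)$ is a uniform triple and $Y$ is its answer. The error of a tuple of permutations $\Pi=(\pi_1,\dots,\pi_n)$ is
$$L(\Pi)=\Pr\big[Y\ne\operatorname{sgn}(\pi_i(a)-\pi_i(b))\big].$$
For noiseless answers this is the mean Kendall distance. For $X\in\mathbb R^{n\times m}$, let $z=X_{i,a}-X_{i,b}$ be the margin, and put
$$L_{\rm hinge}(X)=\mathbb E(1-Yz)_+,\qquad L_{\rm ramp}(X)=\mathbb E\min\{2,(1-Yz)_+\}.$$

With $\tau=A\sqrt{nm}$, the two model classes are
$$\mathcal X^{\max}=\{X:\|X\|_{\max}\le A\},\qquad \mathcal X^\Sigma=\{X:\|X\|_\Sigma\le\tau\}.$$
We write $\nu$ for the minimum of $L_{\rm hinge}$ over the class under discussion.

We use the following standard facts [17, 7].

- $X\in\mathcal X^{\max}$ if and only if $X=A\operatorname{blk}(W)$ for some $W\succeq0$ with diagonal entries at most $1$.
- $X\in\mathcal X^\Sigma$ if and only if $X=2\tau\operatorname{blk}(W)$ for some $W\succeq0$ of trace $1$.
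- Always $\max|X_{i,a}|\le\|X\|_{\max}$ and $\|X\|_\Sigma\le\sqrt{nm}\,\|X\|_{\max}$.
- If $X$ has rank at most $r$, then $\|X\|_{\max}\le\sqrt r\max|X_{i,a}|$ and $\|X\|_\Sigma\le\sqrt r\,\|X\|_F$.

## 4. FROM SCORE MATRICES TO PERMUTATIONS

We convert scores to permutations by the usual randomly shifted grid. Draw $\theta$ uniformly from $[0,1)$ and sort the items of user $i$ by $\lfloor X_{i,a}+\theta\rfloor$. Break ties by increasing or decreasing item index, according to a fair coin. Call the result $\operatorname{Round}(X)$.

**LEMMA A.** $\mathbb E\,L(\operatorname{Round}(X))=\frac12L_{\rm ramp}(X)$.

*Proof.* Two items with margin $z$ are separated by the grid with probability $\min(1,|z|)$, and are then ordered by the sign of $z$. Otherwise the coin orders them. The predicted sign thus has mean $\tilde z=\max(-1,\min(1,z))$. It differs from $Y$ with probability $\frac12(1-Y\tilde z)=\frac12\min\{2,(1-Yz)_+\}$. ∎

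The next lemma bounds the number of close pairs at all scales by the loss, whatever the answers are.

**LEMMA B.** *Let $f:[0,\infty)\to[0,1]$ be nonincreasing and let $I(f)=6+8\int_0^\infty f$. For every $X$ and every item $a_0$,*
$$\mathbb E f(|z|)\le I(f)\Big(L_{\rm ramp}(X)+\frac1m\Big),\tag{3}$$
$$\mathbb E\Big[\sqrt{f(|z|)}\;\Big|\;a=a_0\Big]\le\sqrt{I(f)\Big(L_{\rm ramp}(X)+\frac1m\Big)}.\tag{4}$$

*Proof.* For $j\in\mathbb Z$, let $p_{i,j}$ be the fraction of items $a$ with $X_{i,a}$ in the cell $[j/2,(j+1)/2)$. Let $\Gamma_i=\sum_jp_{i,j}^2$, and let $\Gamma$ be its average over users.

For user $i$, two distinct random items share a cell with probability $(m\Gamma_i-1)/(m-1)\ge\Gamma_i-1/m$. Such a pair has ramp loss at least $1/2$ for either answer. Hence
$$\Gamma\le2L_{\rm ramp}(X)+1/m.$$

If the cell indices of two items differ by $k$, then $f(|z|)\le f_k:=f((|k|-1)_+/2)$. By monotonicity, $\sum_{k\in\mathbb Z}f_k\le3+4\int f=I(f)/2$.

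Allowing $b=a$ can only increase the left sides of (3) and (4), since $f$ is largest at $0$. By Cauchy–Schwarz, the average in (3) for user $i$ is therefore at most
$$\sum_kf_k\sum_jp_{i,j}p_{i,j+k}\le\Gamma_iI(f)/2.$$
If $a_0$ lies in cell $j$, the average in (4) for user $i$ is at most
$$\sum_kp_{i,j+k}\sqrt{f_k}\le\sqrt{\Gamma_iI(f)/2}.$$
Average over $i$, using concavity of the square root for (4). ∎

We will apply this to powers of
$$g(x)=\min\{1,\,2/(1+x)\}.$$
This function converts the hinge loss to the ramp loss, since $g(|z|)(1-Yz)_+=\min\{2,(1-Yz)_+\}$. Integration gives
$$I(\mathbb 1_{[0,1]})=14,\qquad I(g^{4/3})=62,\qquad I(g\,\mathbb 1_{[0,2A]})\le14+16\ln(2A).\tag{5}$$

Margins in $\mathcal X^{\max}$ have absolute value at most $2A$. Taking $f=\mathbb 1_{[0,2A]}$ in (3) gives $1\le22A(\nu+1/m)$. So for the max-norm class,
$$m\ge44A\quad\Longrightarrow\quad\nu\ge\frac1{44A}\ge\frac1m.\tag{6}$$

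## 5. ONLINE OPTIMIZATION

In round $t$ the learner holds a matrix $X_t$ and receives a triple $(i_t,a_t,b_t)$ and a coefficient $\kappa_t\in\mathbb R$. Let $z_t$ and $z_t^*$ be the margins of $X_t$ and of a comparator $X^*$ on this triple. Define
$$v_t=e_{n+a_t}-e_{n+b_t},\qquad G_t=\tfrac12\big(e_{i_t}v_t^T+v_te_{i_t}^T\big),$$
so that $G_t\circ M$ is the margin of $\operatorname{blk}(M)$.

Both updates below use a step size $\gamma>0$ and leave the model unchanged when $\kappa_t=0$. One computes a matrix exponential and the other solves a convex program. Each takes polynomial time, and we disregard numerical precision.

### 5.1 Exponential updates for the trace-norm

Let $\Theta_t=\gamma\sum_{s<t}\kappa_sG_s$, $\;W_t=e^{\Theta_t}/\operatorname{tr}e^{\Theta_t}$ and $X_t=2\tau\operatorname{blk}(W_t)$.

**LEMMA C.** *If $\gamma|\kappa_t|\le1$ for all $t$, then for every $T$ and every $X^*\in\mathcal X^\Sigma$,*
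$$\sum_{t\le T}\kappa_t(z_t^*-z_t)\le\frac{2\tau\ln(n+m)}\gamma+2\tau\gamma\sum_{t\le T}\kappa_t^2\,W_t\circ G_t^2.$$

*Proof.* The spectral norm of $G_t$ is below $1$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\ln\operatorname{tr}e^{\Theta_{t+1}}-\ln\operatorname{tr}e^{\Theta_t}\le\gamma\kappa_tW_t\circ G_t+\gamma^2\kappa_t^2W_t\circ G_t^2.$$
Write $X^*=2\tau\operatorname{blk}(W^*)$ with $W^*\succeq0$ of trace $1$. Then $\ln\operatorname{tr}e^{\Theta_{T+1}}\ge\Theta_{T+1}\circ W^*$. Sum over $t$ and multiply by $2\tau/\gamma$. ∎

### 5.2 Log-determinant updates for the max-norm

Let $\mathcal M=\{M:M\succeq I,\ M_{j,j}\le2\text{ for all }j\}$. The Bregman divergence of $-\ln\det$ is
$$\Delta(M,M')=\operatorname{tr}(M'^{-1}M)-\ln\det(M'^{-1}M)-(n+m).$$
Start from $M_1=I$, put $X_t=A\operatorname{blk}(M_t)\in\mathcal X^{\max}$, and update by
$$M_{t+1}=\arg\min_{M\in\mathcal M}\ \Delta(M,M_t)-H_t\circ M,\qquad H_t=\frac{\gamma\kappa_t}{16A}G_t.$$

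**LEMMA D.** *If $\gamma|\kappa_t|\le2A$ for all $t$, then for every $T$ and every $X^*\in\mathcal X^{\max}$,*
$$\sum_{t\le T}\kappa_t(z_t^*-z_t)\le\frac{16A^2(n+m)}\gamma+\gamma\sum_{t\le T}\kappa_t^2.$$

*Proof.* Write $X^*=A\operatorname{blk}(M^*)$ with $M^*\in\mathcal M$. Since $\operatorname{tr}M^*\le2(n+m)$ and $\det M^*\ge1$, we have $\Delta(M^*,I)\le n+m$.

Optimality of $M_{t+1}$ and the three-point identity for Bregman divergences give
$$H_t\circ(M^*-M_t)\le\Delta(M^*,M_t)-\Delta(M^*,M_{t+1})+\big[H_t\circ(M_{t+1}-M_t)-\Delta(M_{t+1},M_t)\big].$$
Let $S=M_t^{1/2}H_tM_t^{1/2}$. From $e_{i_t}^TM_te_{i_t}\le2$ and $v_t^TM_tv_t\le8$ we get $\|S\|_F\le\gamma|\kappa_t|/(4A)\le1/2$.

With $P=M_t^{-1/2}M_{t+1}M_t^{-1/2}$, the bracket equals
$$S\circ(P-I)-\operatorname{tr}P+\ln\det P+n+m.$$
Over $P\succ0$, this concave function is largest at $P=(I-S)^{-1}$, where it equals $-\operatorname{tr}S-\ln\det(I-S)$. Since $-x-\ln(1-x)\le x^2$ for $|x|\le1/2$, the bracket is at most $\|S\|_F^2\le\gamma^2\kappa_t^2/(16A^2)$.

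Finally, $H_t\circ(M^*-M_t)=\gamma\kappa_t(z_t^*-z_t)/(16A^2)$. Sum over $t$ and multiply by $16A^2/\gamma$. ∎

## 6. ACTIVE LEARNING STRATEGY

Algorithm 1 draws uniform triples, which costs nothing, and asks about only some of them. It uses a query probability $w$ and a loss weight $h$, both functions of the absolute margin.

> **Algorithm 1** Power-law margin sampling
>
> **Input:** functions $h$ and $w$, an update rule from Section 5, and a step size $\gamma$.
>
> **Initialization:** $X_1=0$.
>
> **for** $t=1,2,\dots$ until stopped at round $T$ **do**
> 1. Draw a uniform triple and compute its margin $z_t$ under $X_t$.
> 2. With probability $w(|z_t|)$, query it and receive $Y_t$.
> 3. If it was queried and $Y_tz_t<1$, set $\kappa_t=Y_t\,h(|z_t|)/w(|z_t|)$. Otherwise set $\kappa_t=0$.
> 4. Update $X_t$ to $X_{t+1}$.
>
> **Output:** $\hat\Pi=\operatorname{Round}(X_t)$ for a uniformly random $t\in[T]$.

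We use three variants.

| Variant | Update | $h$ | $w$ |
|---|---|---|---|
| Max | Section 5.2 | $g$ | $g^{4/3}$ |
| Max-Hinge | Section 5.2 | $1$ | $g$ |
| Trace | Section 5.1 | $g$ | $\max\{g^{4/3},\epsilon\}$ |

The query probability in [20] decays exponentially in the margin and is tuned by a temperature schedule. Ours decays polynomially and needs no schedule. The exponent $4/3$ exceeds $1$, so $g^{4/3}$ is integrable and Lemma B bounds the query rate by the loss. It is also small enough that errors at large margins are detected with low variance.

## 7. THEORETICAL ANALYSIS

Fix a minimizer $X^*$ of the hinge loss in the relevant class. Let
$$F(X)=\mathbb E\big[h(|z|)(1-Yz)_+\big].$$
This is $L_{\rm hinge}$ for Max-Hinge and $L_{\rm ramp}$ for the other two variants, so always $F\ge L_{\rm ramp}$. Put
$$F_t=F(X_t)+\frac1m,\qquad\Phi_T=\frac1T\sum_{t\le T}F_t,\qquad\bar\nu=\nu+\frac1m.$$
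Let $\bar L$ be the mean of $L(\hat\Pi)$ over the random choices in the output line of Algorithm 1. By Lemma A, for Max and Trace,
$$\bar L=\tfrac12\big(\Phi_T-1/m\big).\tag{7}$$

Write $\mathbb E_t$ for expectation given all rounds before $t$. In the next display $z$ and $z^*$ are the margins of $X_t$ and $X^*$. The importance weight cancels the query probability, and $0\le h\le1$, so
$$\mathbb E_t\big[\kappa_t(z_t^*-z_t)\big]=\mathbb E\Big[\mathbb 1_{Yz<1}\,h(|z|)\big((1-Yz)-(1-Yz^*)\big)\Big]\ge F_t-\bar\nu.\tag{8}$$

### 7.1 Generalization bounds

Our main theorem concerns the max-norm. The algorithm does not need to know $\nu$.

**THEOREM 1.** *Let $\eta,\delta,\epsilon\in(0,1)$, $\gamma=\eta/120$ and $D=A^2\big(n+m+\ln\frac2\delta\big)$. For every law of the answers, each of the following holds with probability at least $1-\delta$.*

*(a) If Max is stopped at its $N$-th query, where $N\ge CD/\eta^2$, then*
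$$\bar L\le\frac\nu2+\frac\eta2\Big(\nu+\frac1m\Big).$$

*(b) If Max is stopped after $T\ge CD/(\eta^2\epsilon)$ draws, then*
$$\bar L\le\frac\nu2+\frac\eta2\Big(\nu+\epsilon+\frac1m\Big).$$

*(c) If Max-Hinge is stopped at its $N$-th query, where $N\ge CD\ln(2A)/\eta^2$, then $\bar X=\frac1T\sum_{t\le T}X_t$ lies in $\mathcal X^{\max}$ and*
$$L_{\rm hinge}(\bar X)\le\nu+\eta\Big(\nu+\frac1m\Big).$$

*Proof.* We first bound the variance and the query rate by the current loss. We then bound the average loss at all times, and finally apply that bound at the stopping time.

*Variance and query rate.* In both variants $h/w\le1/g$ and $|z_t|\le2A$. Hence $|\kappa_t|\le3A/2$, and Lemma D applies.

If $|z|\le1$, then $h^2/w=1$. If $|z|>1$ and $Yz<1$, then $1-Yz=2/g(|z|)$, so $h^2/w\le h\cdot(1-Yz)/2$. By (3) and (5),
$$\mathbb E_t\kappa_t^2=\mathbb E\big[\mathbb 1_{Yz<1}\,h^2/w\big]\le\Pr[|z|\le1]+\tfrac12F(X_t)\le15F_t.\tag{9}$$
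Let $Q_t$ indicate a query in round $t$. Again by (3) and (5),
$$\mathbb E_tQ_t\le\Lambda F_t,\tag{10}$$
where $\Lambda=62$ for Max and $\Lambda=14+16\ln(2A)$ for Max-Hinge.

*The loss at all times.* Let $\zeta_t=\kappa_t(z_t^*-z_t)-\gamma\kappa_t^2$ and $\lambda=\gamma/(36A^2)$. We have $|\zeta_t|\le6A|\kappa_t|$, so $|\lambda\zeta_t|\le1$ and $\lambda^2\zeta_t^2\le\lambda\gamma\kappa_t^2$. Using $e^{-x}\le1-x+x^2$ on $[-1,1]$ together with (8) and (9),
$$\mathbb E_te^{-\lambda\zeta_t}\le\exp\Big(-\lambda\big[(1-30\gamma)F_t-\bar\nu\big]\Big).$$
Thus $\exp\big(\lambda\sum_{t\le T}[(1-30\gamma)F_t-\bar\nu-\zeta_t]\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-\delta/2$ it never exceeds $2/\delta$.

Lemma D gives $\sum_{t\le T}\zeta_t\le16A^2(n+m)/\gamma$. On the above event, therefore,
$$\Big(1-\frac\eta4\Big)\Phi_T\le\bar\nu+\frac{4320\,D}{\eta T}\qquad\text{for all }T.\tag{11}$$
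Under the hypothesis of (b), the last term is at most $\eta\epsilon/2$. Hence $\Phi_T\le\bar\nu+\eta(\bar\nu+\epsilon)$, and (b) follows from (7).

*The stopping time.* By (10), $\mathbb E_te^{Q_t}\le e^{2\Lambda F_t}$. A second use of Ville's inequality shows that, with probability at least $1-\delta/2$,
$$\sum_{t\le T}Q_t\le2\Lambda T\Phi_T+\ln\frac2\delta\qquad\text{for all }T.$$
Let $T$ be the round of the $N$-th query. Each draw is queried with probability at least $(2A)^{-4/3}$, so $\mathbb ET\le(2A)^{4/3}N$ and $T$ is almost surely finite.

Since $N\ge2\ln(2/\delta)$, the last display gives $1/T\le4\Lambda\Phi_T/N$. Substituting in (11),
$$\Big(1-\frac\eta4-\frac{17280\,\Lambda D}{\eta N}\Big)\Phi_T\le\bar\nu.$$
For $N\ge69120\,\Lambda D/\eta^2$ this yields $\Phi_T\le\bar\nu/(1-\eta/2)\le(1+\eta)\bar\nu$. Part (a) follows from (7). Part (c) follows from convexity of $L_{\rm hinge}$ and of $\mathcal X^{\max}$. ∎

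**Remark.** Part (a) and (6) give (2). The leading factor $1/2$ cannot be lowered: if all answers are fair coins, then $\nu=1$ and every $\Pi$ has error $1/2$. Part (c) shows that the saving does not depend on the slack between the hinge loss and the ranking error. For one more factor of $\ln(2A)$, the hinge objective itself is minimized to relative error.

We next treat the trace-norm, where users and items have different costs.

**THEOREM 2.** *Let $\eta\in(0,1)$, $1/m\le\epsilon\le1$ and*
$$D_\Sigma=A^2\Big(\frac n{\sqrt\epsilon}+\frac m\epsilon\Big)\ln(n+m).$$
*Run Trace for $T=\lceil256D_\Sigma/(\eta^2\epsilon)\rceil$ draws with $\gamma=\eta/(32\tau\sigma)$, where $\sigma=\frac1{n\epsilon}+\frac1{m\sqrt\epsilon}$. Then, for every law of the answers,*
$$\mathbb E\,L(\hat\Pi)\le\frac\nu2+\frac\eta2(\nu+2\epsilon),$$
*and the expected number of queries is at most $C(1+\nu/\epsilon)D_\Sigma/\eta^2$.*

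*Proof.* Since $g\le w^{3/4}$, we have $|\kappa_t|\le w^{-1/4}\le\epsilon^{-1/4}$. The AM–GM inequality gives $\tau\sigma\ge2A\epsilon^{-3/4}$. So $\gamma|\kappa_t|\le1$, and Lemma C applies.

Next, $h^2/w\le g^{2/3}$, and
$$G_t^2=\tfrac12e_{i_t}e_{i_t}^T+\tfrac14v_tv_t^T\preceq\tfrac12\big(e_{i_t}e_{i_t}^T+e_{n+a_t}e_{n+a_t}^T+e_{n+b_t}e_{n+b_t}^T\big).$$
Hence $\mathbb E_t[\kappa_t^2G_t^2]$ is dominated by a diagonal matrix whose user entries are at most $1/(2n)$. By (4) with $f=g^{4/3}$, and symmetry between $a$ and $b$, its item entries are at most $\sqrt{62F_t}/m$.

Because $\sqrt{F_t}\le(F_t+\epsilon)/(2\sqrt\epsilon)$, all of these entries are at most $4\sigma(F_t+\epsilon)$. As $W_t\succeq0$ has trace $1$ and is determined by earlier rounds,
$$\mathbb E_t\big[\kappa_t^2W_t\circ G_t^2\big]\le4\sigma(F_t+\epsilon).$$

Let $\Phi=\mathbb E\Phi_T$, and note that $\tau^2\sigma\ln(n+m)=D_\Sigma$. Taking expectations in Lemma C and using (8),
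$$\Phi-\bar\nu\le\frac{2\tau\ln(n+m)}{\gamma T}+8\tau\gamma\sigma(\Phi+\epsilon)\le\frac{\eta\epsilon}4+\frac\eta4(\Phi+\epsilon).$$
Thus $\Phi\le\bar\nu+\eta(\bar\nu+\epsilon)$. The error bound follows from (7) and $1/m\le\epsilon$. By (3) and (5), the expected number of queries is at most $T(62\Phi+\epsilon)=O(T(\nu+\epsilon))$. ∎

### 7.2 Query complexity of approximate recovery

The following statement improves Corollary 3 of [20]. It concerns a single output and has no accuracy parameter.

**COROLLARY 3.** *Suppose that the answers are fixed, or that $m\ge44A$. There is an algorithm that makes*
$$O\Big(A^2\big(n+m+\ln\tfrac2\delta\big)+\ln^2\tfrac2\delta\Big)$$
*queries and, with probability at least $1-\delta$, returns $\hat\Pi$ with*
$$L(\hat\Pi)\le\min_{\|X\|_{\max}\le A}L_{\rm hinge}(X).$$
*Its expected running time is polynomial in $n$, $m$, $A$ and $\ln(1/\delta)$. In particular, if $X^*$ has rank $r$ and entries in $[-B,B]$ with $B\ge1$, then $O(B^2r(n+m))$ queries give $L(\hat\Pi)\le L_{\rm hinge}(X^*)$ with probability $0.99$.*

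*Proof.* Suppose first that the answers are fixed and $m<44A$. Ask all $nm(m-1)=O(A^2n)$ triples, and minimize the hinge loss over $\mathcal X^{\max}$ by semidefinite programming. The minimizer has at most $2(nm+1)$ distinct roundings. By Lemma A, the best of them has error at most $\nu/2$.

Now let $m\ge44A$. Theorem 1(a) with $\eta=1/10$, together with (6), gives $\bar L\le0.6\nu$ with probability at least $1-\delta/3$. Execute the output line $k=\lceil4\ln(3/\delta)\rceil$ times independently. By Markov's inequality, each candidate has error at most $0.8\nu$ with probability at least $1/4$. Some candidate therefore does, except with probability $\delta/3$.

It remains to select a candidate within a factor $5/4$ of the best. Scan the list, keeping an incumbent $\Pi$ and skipping candidates equal to it. For a challenger $\Pi'$, let $d$ be the fraction of triples on which the two disagree. Let $p$ be the probability that the answer to a uniform such triple agrees with $\Pi'$. Then
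$$L(\Pi)-L(\Pi')=d(2p-1),\qquad d\le L(\Pi)+L(\Pi').$$
By Hoeffding's inequality, $O(\ln(3k/\delta))$ queries estimate $p$ within $1/36$, except with probability $\delta/(3k)$. Replace the incumbent if the estimate exceeds $1/2+1/36$.

When all estimates are accurate, every replacement lowers the error. If the incumbent is kept, then $2p-1\le1/9$, which implies $L(\Pi)\le\frac54L(\Pi')$. The final incumbent thus has error at most $\frac54\cdot0.8\nu=\nu$. ∎

**Remark.** This is not exact recovery. By (6), a smaller benchmark $\nu$ requires a larger $A$. For example, suppose noiseless answers come from scores of max-norm $A_0$, and an $O(x)$ fraction of triples have absolute margin below $x$, for every $x$. Rescaling gives $\nu\le\epsilon$ with $A=O(A_0/\epsilon)$. The bound of [20] is then $O(A_0^2(n+m)/\epsilon^4)$, and ours is $O(A_0^2(n+m)/\epsilon^2)$.

### 7.3 The gap between active and passive learning

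An algorithm achieves *$\epsilon$-recovery with $N$ queries* if it never makes more than $N$ queries and, whenever $\nu\le\epsilon$, returns $\hat\Pi$ with $L(\hat\Pi)\le\epsilon$ with probability at least $9/10$. It is *non-adaptive* if it chooses all queries, by any randomized design, before seeing an answer.

**THEOREM 4.** *Let $C/A\le\epsilon\le1/320$. Assume $n,m\ge A^2$ for the max-norm, and $n,m\ge A^2/\epsilon^2$ for the trace-norm. Then the adaptive and non-adaptive query complexities of $\epsilon$-recovery are those in Table 1.*

*Uniform sampling attains the non-adaptive upper bounds. The lower bounds hold even if error $2\epsilon$ is allowed and the answers are noiseless comparisons from a matrix in the class.*

By (6), the promise $\nu\le\epsilon$ cannot hold for the max-norm when $\epsilon<1/(44A)$. For that class the theorem therefore covers every meaningful $\epsilon$, up to constants.

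*Proof of the upper bounds.* The hypotheses imply $m\ge44A$ and $1/m\le\epsilon$. The adaptive max-norm bound is Corollary 3.

For the other three bounds take $\eta=1/15$, so that the error bounds in Theorems 1(b) and 2 are at most $0.6\epsilon$. Use $\delta=1/2$ in Theorem 1(b). For a non-adaptive algorithm, ask all $T$ uniform triples in advance and simulate Algorithm 1. For the adaptive trace-norm algorithm, abort a run that exceeds eight times the bound on its expected number of queries, evaluated at $\nu=\epsilon$.

In each case, Markov's inequality shows that one run yields error at most $0.8\epsilon$ with probability at least $1/8$. Make a large constant number of runs. In the adaptive case, select among the outputs as in Corollary 3. In the non-adaptive case, select by empirical error on $O(1/\epsilon)$ further uniform triples. By the multiplicative Chernoff bound, this separates error at most $0.8\epsilon$ from error above $\epsilon$ with high constant probability.

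*Proof of the lower bounds.* We hide many independent random values in a score matrix, so that one query reveals at most two of them.

*Construction.* Let $q=25600$ and $\rho=320\epsilon$. Choose one row of the following table, with $k=\lfloor A^2/(16q^2\alpha\beta)\rfloor$.

| Class | $\alpha$ | $\beta$ | $K$ | $u$ | $s$ | $J=uKs$ |
|---|---|---|---|---|---|---|
| max | $1$ | $1$ | $\lfloor1/\rho\rfloor$ | $n$ | $\lfloor k/K\rfloor$ | $\Omega(A^2n)$ |
| max | $1$ | $1$ | $\lfloor1/\rho\rfloor$ | $k$ | $\lfloor m/K\rfloor$ | $\Omega(A^2m)$ |
| trace | $1$ | $\sqrt\rho$ | $1$ | $n$ | $k$ | $\Omega(A^2n/\sqrt\epsilon)$ |
| trace | $\rho$ | $1$ | $1$ | $k$ | $m$ | $\Omega(A^2m/\epsilon)$ |

In every row, $\alpha\beta^2/K\in[\rho,2\rho]$ and $\min(u,Ks)\le k$. The assumptions on $n$ and $m$ give $u\le\alpha n$ and $Ks\le\beta m$. Since $A^2\epsilon\ge C^2$, we also have $s>q$.

Form $u$ disjoint groups of $\lfloor\alpha n/u\rfloor$ users, and $Ks$ disjoint groups of $\lfloor\beta m/(Ks)\rfloor$ items. Arrange the item groups in tiers $0,\dots,K-1$, with $s$ groups per tier. For each user group $p$ and item group $c$, draw an independent uniform *level* $\xi_{p,c}\in[q]$. There are $J$ levels. Define
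$$X^*_{i,a}=\begin{cases}a/m-2qj-2\xi_{p,c}&\text{if }i\in p,\ a\in c,\text{ and }c\text{ is in tier }j,\\[2pt] 4a/(\epsilon m)&\text{if }i\text{ or }a\text{ is in no group.}\end{cases}$$
Call entries of the first kind *grouped*. They are at most $-1$, and the other entries are positive. No row has ties, and the answers follow $X^*$.

Call a triple *informative* if its user is in a group and its items are in different groups of one tier. Its answer depends on just two levels. The answers to all other triples do not depend on the levels.

Let $\alpha'\in[\alpha/2,\alpha]$ and $\beta'\in[\beta/2,\beta]$ be the fractions of users and items that lie in groups. The fraction of triples that are informative is
$$\mu=\frac{\alpha'\beta'^2}K\cdot\frac{s-1}s\cdot\frac m{m-1}\in[20\epsilon,\,640\epsilon],$$
where we used $2\le s\le m$.

*The matrix lies in the class.* Write $X^*=X^0-2\Xi$, where $\Xi$ holds the levels on grouped entries and is zero elsewhere. The matrix $X^0$ has at most two distinct rows, and its entries have absolute value at most $\max(4/\epsilon,2qK)\le160/\epsilon$. So $\|X^0\|_{\max}\le320/\epsilon\le A/2$, and hence also $\|X^0\|_\Sigma\le\tau/2$.

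The matrix $\Xi$ has rank at most $k$, entries in $[0,q]$, and at most $\alpha\beta nm$ nonzero entries. In the first two rows of the table, $\|\Xi\|_{\max}\le q\sqrt k\le A/4$. In the last two, $\|\Xi\|_\Sigma\le q\sqrt{k\alpha\beta nm}\le\tau/4$. Thus $X^*$ is in the required class.

*Its hinge loss is small.* For each $a$,
$$\sum_{b\ne a}\Big(1-\frac{4|a-b|}{\epsilon m}\Big)_+\le\frac{\epsilon m}4.$$
So triples comparing two ungrouped entries contribute at most $\epsilon/2$.

Any other triple has zero hinge loss unless both entries are grouped, with the same tier and equal levels. In that case its loss is at most $1$. Triples whose two entries are grouped and whose items share a group have mass at most $\mu/(s-1)$. Informative triples with equal levels have expected mass $\mu/q$. The sum is at most $2\mu/q\le\epsilon/20$. By Markov's inequality,
$$\Pr[L_{\rm hinge}(X^*)>\epsilon]\le1/10.\tag{12}$$

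*Few queries leave a large error.* Relabel users and items by independent uniform permutations. Give the relabeling to the algorithm, after its queries have been chosen if it is non-adaptive. Whenever it asks an informative triple, reveal both levels. This extra information can only help.

Let $\mathcal R$ be the set of revealed levels. Always $|\mathcal R|\le2N$. For a non-adaptive algorithm each query is informative with probability $\mu$, so $\mathbb E|\mathcal R|\le2\mu N$. Suppose that $N\le J/16$ in the adaptive case, or $N\le J/(16\mu)$ in the non-adaptive case. Then $\mathbb E|\mathcal R|\le J/8$.

Every level occurs in equally many informative triples. So at most a $2|\mathcal R|/J$ fraction of informative triples involve a revealed level. Given everything the algorithm has seen, the remaining levels are independent and uniform. Each informative triple with no revealed level is therefore misordered with probability at least $(1-1/q)/2\ge0.4$.

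It follows that the expected fraction of informative triples misordered is at least $\frac34\cdot0.4=0.3$. This fraction is at most $1$, so it exceeds $0.1$ with probability at least $2/9$. In that event $L(\hat\Pi)>\mu/10\ge2\epsilon$.

By (12), with probability at least $2/9-1/10>1/10$, both $L_{\rm hinge}(X^*)\le\epsilon$ and $L(\hat\Pi)>2\epsilon$ hold. Hence some fixed instance satisfies the promise and defeats the algorithm with probability above $1/10$.

Adaptive algorithms thus need $\Omega(J)$ queries, and non-adaptive algorithms need $\Omega(J/\epsilon)$. Taking the larger $J$ of the two rows for each class gives Table 1. ∎

**Remark.** The last two rows of the construction explain the separation between the norms. A trace-norm budget can be spent entirely on an $O(\epsilon)$ fraction of the users, or on an $O(\sqrt\epsilon)$ fraction of the items, which can then carry a matrix of much higher rank. A max-norm budget cannot be concentrated in this way.

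## 8. CONCLUSION

We gave a margin sampling algorithm for CPL whose excess error is proportional to the best hinge loss in the model class. Under a max-norm constraint it matches that loss with $\Theta(A^2(n+m))$ comparisons. Our lower bounds show that adaptivity saves a factor $\Theta(1/\epsilon)$ for the max-norm, and the same factor up to a logarithm for the trace-norm. This answers the question in [20] about active versus uniform sampling for both of its model classes.

Several questions remain: i) whether the logarithms in Theorem 1(c) and Theorem 2 are necessary; ii) the optimal dependence on $\eta$ and $\delta$, for which we proved no lower bound; iii) whether the convex program in Section 5.2 can be replaced by an update cheap enough for large surveys.

## References

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 13:137–164, 2012.

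[2] N. Ailon, R. Begleiter, and E. Ezra. Active learning using smooth relative regret approximations with applications. In *COLT*, 2012.

[3] N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory Ser. A*, 72(2):322–331, 1995.

[4] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[5] N. Cesa-Bianchi, C. Gentile, and L. Zaniboni. Worst-case analysis of selective sampling for linear classification. *JMLR*, 7:1205–1230, 2006.

[6] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[7] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In *COLT*, 2011.

[8] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[9] K. G. Jamieson and R. D. Nowak. Active ranking using pairwise comparisons. In *NIPS*, 2011.

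[10] J. Li, D. Simchi-Levi, and W. W. Sun. Low rank for rank: Uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395, 2026.

[11] Y. Liu, K. Moridomi, K. Hatano, and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.

[12] Y. Lu and S. N. Negahban. Individualized rank aggregation using nuclear norm regularization. arXiv:1410.0860, 2014.

[13] S. Negahban, S. Oh, K. K. Thekumparampil, and J. Xu. Learning from comparisons and choices. arXiv:1704.07228, 2017.

[14] D. Park, J. Neeman, J. Zhang, S. Sanghavi, and I. S. Dhillon. Preference completion: Large-scale collaborative ranking from pairwise comparisons. In *ICML*, 2015.

[15] A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. arXiv:2110.15784, 2021.

[16] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

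[17] N. Srebro, J. D. M. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. In *NIPS*, 2004.

[18] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[19] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6:995–1018, 2005.

[20] J. Wang, N. Srebro, and J. A. Evans. Active collaborative permutation learning. In *KDD*, 2014.
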